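\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate,algorithm,algpseudocode,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{coro}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dv}{{\rm div}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vr}{\varrho}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pol}{\mathsf{p}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}

\title[Exact sampling for granular medium equations]{Exact sampling at polynomial cost\\ for stable granular medium equations\\ with bounded forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

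\begin{abstract}
We study the cost of drawing a random point whose law is exactly the solution $\mu_t$ of
\[\partial_t\mu=\dv(\mu\nabla V)+\dv(\mu(\nabla W*\mu))+\Delta\mu\,,\]
or of the same equation with a general pair force, when one can evaluate the force and sample the initial datum. For a measurable force bounded by $M$, the least expected cost on $[0,T]$, in the worst case over the data, lies between the total variation Lipschitz constant $\Lambda$ of the flow and a universal polynomial in $\Lambda$, $M^2T$ and the dimension. For convex Lipschitz potentials with even $W$ we have $\Lambda\le 2+10M^2T$, so exact sampling has polynomial cost however strong the interaction is.

For uniformly convex $V$, convex even $W$, polynomially growing gradients and exponentially integrable data, we reach accuracy $\ve$ in total variation and in the Wasserstein distance at an expected cost polynomial in the dimension and in $\log(1/\ve)$, uniformly in time. In this class a cost of order $\log(1/\ve)$ is unavoidable.
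\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

We show that, for bounded forces and a stable flow, both errors of a particle method can be removed completely at polynomial cost. The model we have in mind is the granular medium equation
\begin{equation}\label{eq:model}
\begin{cases}\partial_t\mu=\dv(\mu\nabla V)+\dv(\mu(\nabla W*\mu))+\Delta\mu&\text{in }\R^d\times(0,\infty)\,,\\ \mu(\cdot,0)=\mu_0&\text{in }\R^d\,,\end{cases}
\end{equation}
with a confinement potential $V$ and an even interaction potential $W$. It describes the velocities of inelastically colliding grains in a heat bath \cite{BCCP}. It is the case $K(x,y)=-\nabla V(x)-\nabla W(x-y)$ of
\begin{equation}\label{eq:general}
\partial_t\mu=\Delta\mu-\dv(K[\mu]\mu)\,,\qquad K[\mu](x):=\int K(x,y)\,\mu(\mathrm{d}y)\,,
\end{equation}
whose solution is the law of the McKean--Vlasov process
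\begin{equation}\label{eq:sde}
\mathrm{d}Y_t=K[\mu_t](Y_t)\dd t+\sqrt2\dd B_t\,,\qquad \mu_t={\rm Law}(Y_t)\,.
\end{equation}

In high dimension, solving \eqref{eq:model} means sampling from $\mu_t$. The usual way is to replace $\mu_t$ by the empirical measure of $N$ particles and to discretize time with a step $\tau$. Benko, Chlebicka, Endal and Miasojedow \cite{BCEM} do so with a forward-backward splitting. For uniformly convex $V$ and convex radial $W$ of polynomial growth they obtain Wasserstein accuracy $\ve$, uniformly in time, at cost $\mathcal{O}(\ve^{-5-q})$, where $q$ is the growth exponent of the gradients. We ask how much of this cost belongs to the equation and how much to the method.

The bias of one particle is of order $1/N$ under suitable assumptions \cite{LL,AL}, and this is sharp for quadratic potentials \cite[Example 10]{KZCEL}. Accordingly, the bounds of \cite{KZCEL} for the stationary measure are powers of $1/\ve$, even when the particle system is sampled to high accuracy. Extrapolation in $N$ \cite{CST} and multilevel Picard iteration \cite{HKN} lower the cost of computing expectations on a fixed time interval.

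Exact samplers for linear diffusions go back to \cite{BR}. For the multidimensional case see \cite{BZ,BJL,CCRZ}. High-accuracy sampling from unbiased estimates of a gradient is studied in \cite{CCDR}. For nonlinear equations, unbiased estimates come from branching representations \cite{Wild,LJS,HOTTW}. Combining these two tools gives an exact sampler for \eqref{eq:general} over a time of order $M^{-2}$, where $M=\sup|K|$, see Lemma~\ref{lem:short}. However, it consumes several samples to produce one. Iterating it up to time $T$ therefore has a cost exponential in $M^2T$, even when the flow is contractive. Our main contribution is to replace this exponential by a polynomial in $M^2T$ and in the Lipschitz constant of the flow, and to show that the dependence on this constant is necessary.

\medskip
We use the following model of computation. The datum $\mu_0$ is accessible only through independent draws. Unit cost is charged for such a draw, for an evaluation of $K$ (or of $V,W$ and their gradients), for a uniform or Gaussian random number, for a memory access, and for an elementary operation on real numbers. We write $\|\cdot\|$ for the total variation norm and set
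\begin{equation}\label{eq:Psi}
\Psi(x,y):=V(x)+V(y)+W(x-y)\,,
\end{equation}
so that \eqref{eq:model} corresponds to $K=-\nabla_x\Psi$. Each theorem specifies which of the following assumptions it uses.
\begin{description}
\item[(K)] $K:\R^d\times\R^d\to\R^d$ is Borel and $|K|\le M$.
\item[($\boldsymbol\Psi$)] $\Psi$ is $\lambda$-convex on $\R^{2d}$ with $\lambda>0$, attains its minimum at $0$, and $|\nabla\Psi(z)|\le L(1+|z|)^q$ with $L,q\ge1$.
\item[($\boldsymbol{\mu_0}$)] $\int e^{|x|/R_0}\mu_0(\mathrm{d}x)\le2$.
\end{description}
Two comments on them are needed.
\begin{enumerate}[{\it (i)}]
\item No differentiability is assumed. Gradients exist almost everywhere, and any Borel version obeying the stated bounds may be used.
\item Condition ($\Psi$) follows from the assumptions of \cite{BCEM} on $V$ and $W$, so it covers $V=\frac12|x|^2$, $W=\frac13|x|^3$. It also allows a repulsive $\lambda_W$-convex $W$ if $V$ is $\lambda_V$-convex and $\lambda_V+2\lambda_W>0$. Condition ($\mu_0$) is stronger than the moment condition of \cite{BCEM}. Finitely many moments would not suffice, see Remark~\ref{rem:tails}.
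\end{enumerate}

\medskip\noindent{\bf Main result for bounded forces.} Under (K), let $S_t\nu$ be the solution of \eqref{eq:general} with datum $\nu$. The {\it stability constant} of the flow is
\[
\Lambda(T):=\sup_{0\le t\le T}\ \sup_{\nu\ne\nu'}\frac{\|S_t\nu-S_t\nu'\|}{\|\nu-\nu'\|}\,,
\]
where $\nu,\nu'$ range over all probability measures. It satisfies $1\le\Lambda(T)\le 2^{\lceil 64M^2T\rceil}$.

\begin{theo}\label{thm:main}
Assume {\rm (K)} and let $T>0$.
\begin{enumerate}[(i)]
\item There is an algorithm which, given $d,M,T$, a number $\Lambda\ge\Lambda(T)$ and $t\le T$, returns for every probability measure $\mu_0$ a point with law exactly $S_t\mu_0$. Its expected cost is at most
\[C\big(d\,(1+M^2T)\,\Lambda\big)^C,\]
where $C$ is an absolute constant.
\item If an algorithm returns a point with law $S_t\mu_0$ for all $\mu_0$ and $t\le T$, then the supremum over $\mu_0$ and $t$ of its expected number of draws from $\mu_0$ is at least $\Lambda(T)$.
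\end{enumerate}
\end{theo}

We note three consequences.
\begin{enumerate}[{\it (i)}]
\item A family of equations satisfying (K) can be sampled exactly, from all data, at a cost polynomial in $d$ and $M^2T$ if and only if its stability constants are polynomially bounded. Continuity of $K$ and gradient structure play no role.
\item Independent runs give independent exact samples. Thus $\int f\dd\mu_t$ has unbiased estimates with mean square error $\ve^2$ from $\lceil\ve^{-2}\rceil$ runs, for every Borel $f$ with $|f|\le1$.
\item If the linearization at a steady state has an exponentially growing mode of mass zero, then $\Lambda(T)$ grows exponentially, by \eqref{eq:Rbound} below. So does the worst-case cost of every exact sampler.
\end{enumerate}

\medskip\noindent{\bf Main results for convex potentials.} Convexity is known to give stability in the Wasserstein distance $W_2$ \cite{Mal,CGM}. For bounded forces it also gives the stability that Theorem~\ref{thm:main} needs.

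\begin{theo}\label{thm:convex}
Let $K=-\nabla_x\Psi$, where $\Psi:\R^{2d}\to\R$ is $M$-Lipschitz, $\lambda$-convex for some $\lambda\le0$, and $\Psi(x,y)=\Psi(y,x)$. Then
\[\Lambda(T)\le 2+10M^2Te^{|\lambda|T}.\]
In particular, if $\lambda=0$, then $S_t\mu_0$ can be sampled exactly, for every $\mu_0$ and $t\geq0$, at expected cost at most $C(d(1+M^2t))^C$ with an absolute constant $C$. This applies to \eqref{eq:model} whenever $V$ and $W$ are convex and Lipschitz.
\end{theo}

Since this cost is polynomial in $M$ and $t$, we can afford to truncate growing potentials and to run until equilibrium.

\begin{theo}\label{thm:growth}
Let $\ve\in(0,1)$.
\begin{enumerate}[(i)]
\item Assume {\rm($\Psi$)} and {\rm($\mu_0$)}, with known constants. Let $\mu$ solve \eqref{eq:model} and let $\mu_\infty$ be its limit as $t\to\infty$. For every $t\in[0,\infty]$ one can draw a point whose law $\widehat\mu_t$ satisfies
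\[\|\widehat\mu_t-\mu_t\|+W_2(\widehat\mu_t,\mu_t)\le\ve\]
at expected cost at most $\big(d+L+R_0+\lambda^{-1}+\log\frac1\ve\big)^{c}$, where $c$ depends only on $q$.
\item Let $d=1$, $V=W=\frac12x^2$ and $R_0=1$. An algorithm with $\|\widehat\mu_1-\mu_1\|\le\ve$ for all data satisfying {\rm($\mu_0$)} makes on average at least $c_0\log\frac1\ve-2$ draws when $\mu_0=\delta_0$. Here $c_0>0$ is absolute.
\end{enumerate}
\end{theo}

Hence, for the potentials of \cite{BCEM} and data with exponential tails, the power of $1/\ve$ can be replaced by a power of $\log(1/\ve)$. By part {\it (ii)}, exact sampling at finite expected cost is impossible for this class as a whole. The exponents in our upper bounds are large, and we make no claim of practical efficiency.

\medskip\noindent{\bf Algorithms.} The starting point is a particle method of modest accuracy, Algorithm~\ref{alg:pilot}. It produces a random curve $\vr$ of probability measures.

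\begin{algorithm}[ht]
\caption{Particle Approximation with Frozen Force}\label{alg:pilot}
\begin{algorithmic}
\State Set $\vr_0=\mu_0$
\For{$j=0,\dots,\lceil t/\tau\rceil-1$}
\State (1) Draw fresh independent particles $X_j^1,\dots,X_j^N$ from $\vr_{j\tau}$
\State (2) $b(u,x):=\frac1N\sum_iK(x,X_j^i)$ for $u\in(j\tau,(j+1)\tau]$ \Comment{$\partial_u\vr=\Delta\vr-\dv(b\vr)$}
\EndFor
\end{algorithmic}
\end{algorithm}

On a coarse grid $t_k=kt/n$, define the {\it defects} $e_k=S_{t/n}\vr_{t_{k-1}}-\vr_{t_k}$. Let the {\it response} $\cR_s(\nu,z)$ be the derivative of $S_s$ at $\nu$ in the direction $\delta_z-\nu$. Then
\begin{equation}\label{eq:fan}
S_t\mu_0=\vr_t+\sum_{k=1}^n\int_0^1\!\!\int\cR_{t-t_k}(\vr_{t_k}+\theta e_k,z)\,e_k(\mathrm{d}z)\dd\theta\,.
\end{equation}
Algorithm~\ref{alg:correct} estimates the right-hand side without bias by one weighted point. This yields a bounded unbiased estimate of the true drift, which is all that an exact sampler for linear equations needs.

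\begin{algorithm}[ht]
\caption{Corrected Particle Approximation}\label{alg:correct}
\begin{algorithmic}
\State (1) Run Algorithm~\ref{alg:pilot}. With probability $\frac12$, draw $X\sim\vr_t$ and {\bf return} $(2,X)$
\State (2) Draw $k\in\{1,\dots,n\}$ and $\theta\in[0,1]$ uniformly
\State (3) Draw a weighted point $(w,Z)$ representing $e_k$, with $|w|\le2$ \Comment{Proposition~\ref{prop:defect}}
\State (4) With probability $1-\frac12|w|$, {\bf return} $(0,Z)$
\State (5) Draw a weighted point $(w',Y)$ representing $\cR_{t-t_k}(\vr_{t_k}+\theta e_k,Z)$ \Comment{Proposition~\ref{prop:response}}
\State (6) {\bf return} $(4n\,{\rm sgn}(w)\,w',Y)$
\end{algorithmic}
\end{algorithm}

Two facts keep the cost polynomial. First, the defect can be observed without knowing the solution, and $\Ex|w|$ is as small as we like if $N$ and $1/\tau$ are large. Step (5) needs exact samples of other solutions, so it is recursive. But it is rarely reached, and the number of samples it needs does not depend on $N$ or $\tau$. The accuracy of the particle method thus controls the branching rate, and no longer the error. Second, the response can be represented with weights that are {\it almost surely} polynomially bounded, although its Duhamel series has exponentially large weights.

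Several ingredients are classical. Identity \eqref{eq:fan} is the telescoping of local errors known as Lady Windermere's fan \cite{HNW}. Correcting a Monte Carlo solution of a linear problem through its residual goes back to \cite{Hal}, and computing a correction only with small probability is standard in debiasing \cite{RG}. We control weights with Bernoulli factories \cite{KO,Hub}, whose link with nonnegative unbiased estimators is explained in \cite{JT}. Section~\ref{sec:linear} adapts known constructions. To our knowledge, the recursion and the response estimator of Section~\ref{sec:correction} are new.

\medskip\noindent{\bf Organization.} Section~\ref{sec:prelim} fixes notation and basic tools. Section~\ref{sec:linear} treats linear problems and short times. The defect of Algorithm~\ref{alg:pilot} is estimated in Section~\ref{sec:pilot}. Theorem~\ref{thm:main} is proved in Section~\ref{sec:correction}, and Theorems~\ref{thm:convex} and~\ref{thm:growth} in Section~\ref{sec:convex}. Section~\ref{sec:open} lists open problems. The Appendix deals with well-posedness for growing potentials.

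\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basics}
The letter $C$ denotes absolute constants, and $\|X\|_m=(\Ex|X|^m)^{1/m}$ for a random vector $X$. Let $g_s$ be the density of $\mathcal N(0,2s\,{\rm Id})$. For a finite $\R^d$-valued measure $J$ put $H_sJ:=-\dv(g_s*J)$. Direct computation gives
\begin{equation}\label{eq:heat}
\|v\cdot\nabla g_s\|_{L^1}=\frac{|v|}{\sqrt{\pi s}}\,,\qquad\|H_sJ\|\le\frac{\|J\|}{\sqrt{\pi s}}\,,\qquad\|\partial_sg_s\|_{L^1}\le\frac{\sqrt d}{s}\,.
\end{equation}
Equations of the form $\partial_t\xi=\Delta\xi-\dv J$ are understood in the mild sense,
\[\xi_t=g_t*\xi_0+\int_0^tH_{t-u}J_u\dd u\,,\]
with $\|\xi_t\|$ and $\|J_t\|$ locally bounded. By It\^o's formula, the law of a diffusion with noise $\sqrt2\,B$ and drift $b$ is such a solution, with $J=b\xi$, whenever $\|J_t\|$ is locally bounded.

\subsection{On solutions and their linearization}
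Assume (K). Equation \eqref{eq:sde} is well posed in law \cite{Lac}, and its solutions are strong because the drift is bounded and measurable \cite{Ver}. By \eqref{eq:heat} and Gr\"onwall's lemma with kernel $s^{-1/2}$, mild solutions of \eqref{eq:general} and of the linear equations below are unique among signed measures. In the linear case they are given by the iterated Duhamel series.

\begin{lem}\label{lem:smooth}
Let two curves $\mu,\mu'$ of probability measures solve \eqref{eq:general} with additional terms $-\dv J$ and $-\dv J'$, where $\|J_u\|,\|J'_u\|\le\sigma$. Put $\ell=1/(64M^2)$. For $0\le t-s\le\ell$,
\[\|\mu_t-\mu'_t\|\le\|g_{t-s}*(\mu_s-\mu'_s)\|+\tfrac12\sup_{s\le u\le t}\|\mu_u-\mu_u'\|+\tfrac\sigma M\,.\]
Moreover, $\|g_\ell*(\delta_x-\delta_y)\|\le5M|x-y|$.
\end{lem}
\begin{proof}
The fluxes differ in norm by at most $2M\|\mu_u-\mu'_u\|+2\sigma$, and $\int_0^\ell(\pi s)^{-1/2}\dd s\le1/(4M)$. Both claims now follow from \eqref{eq:heat}.
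\end{proof}
Taking $\sigma=0$ gives $\Lambda(T)\le2^{\lceil64M^2T\rceil}$.

For $\mu_u=S_u\nu$, consider the linearized equation
\begin{equation}\label{eq:lin}
\partial_u\xi=\Delta\xi-\dv\big(K[\mu]\xi+K[\xi]\mu+J\big)\,,
\end{equation}
and write $D_t(\nu)\xi_0$ for its solution when $J=0$. The difference $\xi_u=S_u\nu'-S_u\nu$ solves \eqref{eq:lin} with $J=K[\xi]\xi$. Gr\"onwall's lemma gives
\[\|S_t\nu'-S_t\nu-D_t(\nu)(\nu'-\nu)\|\le c(M,t)\|\nu'-\nu\|^2,\]
so $D_t(\nu)$ is the derivative of $S_t$ at $\nu$. The response $\cR_t(\nu,y):=D_t(\nu)(\delta_y-\nu)$ therefore satisfies, for $t\le T$,
\begin{equation}\label{eq:Rbound}
\|\cR_t(\nu,y)\|\le2\Lambda(T)\,,\qquad D_t(\nu)e=\int\cR_t(\nu,z)\,e(\mathrm{d}z)\quad\text{if }e(\R^d)=0\,.
\end{equation}

\subsection{Estimators}
An {\it estimator} of a signed or vector measure $\xi$ is a random pair $(w,Y)$ with $\Ex[wf(Y)]=\int f\dd\xi$ for all bounded Borel $f$. It has {\it size} $A$ if $|w|\le A$ almost surely. Always $\|\xi\|\le\Ex|w|$. An {\it oracle of size $A$} for a field $b$ returns, on input $(u,x)$, a random vector of norm at most $A$ and mean $b(u,x)$. Each call uses fresh randomness, and all our procedures are jointly measurable in their inputs. We use the following rules without further mention.
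\begin{enumerate}[{\it (i)}]
\item Sizes add under sums of measures: choose a summand with probability proportional to its size and reweight. Sizes multiply under composition of kernels.
\item If $(w,Y)$ estimates $\xi$, then $wK(x,Y)$ is an oracle for $K[\xi]$.
\item $H_s(v\delta_x)$ has an estimator of size $|v|/\sqrt{\pi s}$ and cost $Cd$. Indeed, the density proportional to $|v\cdot\nabla g_s|$ is a symmetrized Rayleigh law along $v$ and Gaussian on $v^\perp$.
\item (Wald's inequality) If a procedure makes at most $a$ calls on average, and each call has conditional expected cost at most $a'$ given the past, then the calls cost at most $aa'$ on average.
\end{enumerate}

We need the following case of Huber's theorem \cite{Hub}. For each $\gamma>1$ there is a procedure which turns independent Bernoulli$(p)$ coins, with unknown $p\in[0,1/(2\gamma)]$, into one Bernoulli$(\gamma p)$ coin. It uses at most $C\gamma$ coins and operations on average.

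\begin{lem}[Compression]\label{lem:compress}
Let $0<a\le A$ be known.
\begin{enumerate}[(i)]
\item An estimator $(w,Y)$ of size $A$ with $\Ex|w|\le a$ can be turned into an estimator of the same measure of size $2a$, with at most $CA/a$ calls on average. Nonnegative weights stay nonnegative.
\item An oracle of size $A$ for a field with $|b|\le a$ can be turned into an oracle of size $4a$, with at most $C(A/a)^3$ calls on average.
\end{enumerate}
\end{lem}
\begin{proof}
{\it (i)} We may assume $\gamma:=A/(2a)>1$. Mark each copy of $(w,Y)$ with probability $|w|/A$. The marks are coins with $p=\Ex|w|/A\le1/(2\gamma)$, and we feed them to Huber's procedure. If it outputs $0$, return weight $0$. If it outputs $1$, then almost surely it has seen a marked copy, since it cannot output $1$ when $p=0$. Return $(2aw/|w|,Y)$ for the first marked copy. Given all the marks, this copy has the original law biased by $|w|$. Hence the mean against $f$ is
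\[\gamma p\cdot2a\,\frac{\Ex[wf(Y)]}{\Ex|w|}=\Ex[wf(Y)]\,.\]
{\it (ii)} The average $\bar w$ of $\lceil(A/a)^2\rceil$ answers has $\Ex|\bar w|\le2a$. Apply {\it (i)} to it, unless already $A\le4a$.
\end{proof}

\section{The linear problem and short times}\label{sec:linear}

Replacing $Y_t$ by $MY_{t/M^2}$ turns $(M,T)$ into $(1,M^2T)$ and preserves the stability constant. {\it In Sections~\ref{sec:linear}--\ref{sec:correction} we assume $M=1$}, fix $T$ and $\Lambda\ge\Lambda(T)$, and set
\[h:=\tfrac1{64}\,,\qquad n_*:=\lceil T/h\rceil\,.\]
The symbol $\pol$ stands for any quantity of the form $C(d(1+T)\Lambda)^C$. It never depends on the initial measure or on any other parameter. The {\it grid of $[0,t]$} is $t_k=kt/n$, $0\le k\le n$, with $n=\lceil t/h\rceil$.

The first lemma combines a randomized parametrix series \cite{BK} with rejection sampling, as is done in \cite{BJL}. We include a proof because we need a random oracle and an explicit dependence on $d$.

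\begin{lem}\label{lem:linear}
Let the Borel field $b$ have an oracle of size $A$, and let $\mathrm{d}X_u=b(u,X_u)\dd u+\sqrt2\dd B_u$, $X_s=x$. One can draw exactly from the law of $X_t$ with at most $C(1+dA^2(t-s))$ oracle calls on average, and $d$ times as many other operations.
\end{lem}
\begin{proof}
By the Markov property it suffices to make one step of length $\ell\le1/(64dA^2)$ with $C$ calls on average. Take $s=0$, $x=0$, and let $p$ be the density of $X_\ell$. Define $\kappa$ by $1-1/\kappa=1/(16d)$. Then $1\le\kappa^{d/2}\le(16/15)^{1/2}$, and
\begin{equation}\label{eq:env}
\frac{g_u(z)}{g_{\kappa u}(z)}=\kappa^{d/2}e^{-|z|^2/(64du)}\le2\,,\qquad\frac{|\nabla g_u(z)|}{g_{\kappa u}(z)}\le2\sqrt{\frac du}\,.
\end{equation}

\noindent{\bf Step 1.} We estimate $m(y):=p(y)/g_{\kappa\ell}(y)$. With $s_{j+1}=\ell$ and $x_{j+1}=y$, the Duhamel series reads
\[
p(y)=\sum_{j\ge0}\int_{0<s_1<\dots<s_j<\ell}\int g_{s_1}(x_1)\prod_{i=1}^j\Big(-b(s_i,x_i)\cdot\nabla g_{s_{i+1}-s_i}(x_{i+1}-x_i)\Big)\dd x_1\cdots\mathrm{d}x_j\dd s_1\cdots\mathrm{d}s_j\,.
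\]
Draw $j$ with probability $2^{-j-1}$. Draw the times from the Dirichlet density proportional to $\prod_{i=1}^j(s_{i+1}-s_i)^{-1/2}$, whose normalizing constant is $(\pi\ell)^{j/2}/\Gamma(1+j/2)\le2(\pi\ell)^{j/2}$. Draw $x_1,\dots,x_j$ from the Brownian bridge from $0$ to $y$ with transition densities $g_{\kappa u}$. Replace each $b(s_i,x_i)$ by an oracle answer, and divide the integrand by the sampling density and by $g_{\kappa\ell}(y)$. The result $w$ has mean $m(y)$ and uses one call on average. By \eqref{eq:env}, $|w|\le8(4A\sqrt{\pi d\ell})^j\le8$.

\smallskip\noindent{\bf Step 2.} We bound $m$ from below. Let $Z=\sqrt2B$. By Girsanov's theorem, for almost every $y$,
\[\frac{p(y)}{g_\ell(y)}=\Ex\Big[\exp\Big(\tfrac12\int_0^\ell b(u,Z_u)\cdot\mathrm{d}Z_u-\tfrac14\int_0^\ell|b(u,Z_u)|^2\dd u\Big)\,\Big|\,Z_\ell=y\Big].\]
The bridge has drift $(y-Z_u)/(\ell-u)$, whose mean norm is at most $|y|/\ell+\sqrt{2d/(\ell-u)}$. Jensen's inequality gives
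\[p(y)/g_\ell(y)\ge\exp\big(-\tfrac12A|y|-A\sqrt{2d\ell}-\tfrac14A^2\ell\big)\,.\]
Put $\chi=|y|^2/(64d\ell)$, so that $A|y|\le\sqrt\chi$. With \eqref{eq:env} we get $m(y)\ge m_-(y):=e^{-1-2\chi}$. Under $g_{\kappa\ell}$, the variable $32d\chi/\kappa$ is chi-squared with $d$ degrees of freedom. Therefore
\begin{equation}\label{eq:mminus}
\int m_-^{-3}\,g_{\kappa\ell}\dd y=e^3\big(1-\tfrac{3\kappa}{8d}\big)^{-d/2}\le C\,.
\end{equation}

\noindent{\bf Step 3.} Propose $y\sim g_{\kappa\ell}$. Let $\bar w$ be the average of $\lceil(16/m_-)^2\rceil$ copies of $w$. Then
\[\bar w=\max\{\bar w,m_-\}-(m_--\bar w)_+\,,\qquad\Ex(m_--\bar w)_+\le\Ex|\bar w-m|\le m_-/2\,.\]
Lemma~\ref{lem:compress}{\it (i)} provides a variable in $[0,m_-]$ with the same mean as $(m_--\bar w)_+$. Subtracting it from $\max\{\bar w,m_-\}$ gives $w^*\in[0,8]$ with mean $m(y)$, using $Cm_-^{-3}$ calls on average. Accept $y$ with probability $w^*/8$, and otherwise start again. Each trial succeeds with probability $1/8$, and the accepted point has density $p$. The cost is bounded by \eqref{eq:mminus}.
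\end{proof}

The next lemma transports a source over one grid step without increasing its weight. Let $\psi_t(u)=\frac12(t(t-u))^{-1/2}$, which is a probability density on $(0,t)$.

\begin{lem}\label{lem:step}
Let $0<t\le h$. Let $F_u\xi$ be either $K[\mu_u]\xi$ or $K[\mu_u]\xi+K[\xi]\mu'_u$, where $\mu,\mu'$ are curves of probability measures. Let
\[\partial_u\xi=\Delta\xi-\dv(F_u\xi+J_u)\,,\qquad\xi_0=0\,.\]
Then $\xi_t(\R^d)=0$ and $\|\xi_t\|\le\sup_u\|J_u\|$. Moreover, $\xi_t$ has an estimator $(w,Y)$ which draws $U\sim\psi_t$, calls an estimator $(v,X)$ of $J_U$ once, and satisfies $|w|\le|v|$. On average it also uses one draw from the measures $\mu_u,\mu'_u$ and $Cd$ operations.
\end{lem}
\begin{proof}
The measure $F_u\delta_x$ has an estimator of size $2$ that uses one draw. In the second case it is $(2K(x,Z),x)$ with $Z\sim\mu_u$, or $(2K(Z,x),Z)$ with $Z\sim\mu'_u$, with equal probabilities. With $s_0=u$ and $s_{j+1}=t$ we have
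\[\xi_t=\sum_{j\ge0}\int_{0<u<s_1<\dots<s_j<t}H_{s_{j+1}-s_j}F_{s_j}\cdots F_{s_1}H_{s_1-s_0}J_u\dd s_1\cdots\mathrm{d}s_j\dd u\,.\]
Draw $u\sim\psi_t$ and draw $j$ with probability $2^{-j-1}$. Draw $s_1,\dots,s_j$ with density proportional to $\prod_{i=0}^j(s_{i+1}-s_i)^{-1/2}$, whose normalizing constant is $\pi^{(j+1)/2}(t-u)^{(j-1)/2}/\Gamma(\frac{j+1}2)$. Compose the estimators of the factors and divide by the sampling density. Since $\Gamma\ge\frac12$ and $4\sqrt t\le\frac12$, the weight satisfies
\[|w|\le2\sqrt{t(t-u)}\cdot2^{j+1}\cdot2^j\,\frac{(t-u)^{(j-1)/2}}{\Gamma(\frac{j+1}2)}\,|v|\le2(4\sqrt t)^{j+1}|v|\le|v|\,.\]
The norm bound follows because $J_u$ has an estimator of size $\|J_u\|$. The mass vanishes because every $H_sJ$ has mass zero.
\end{proof}

For the nonlinear equation on one step we use a branching representation in the manner of \cite{LJS,HOTTW}.

\begin{lem}\label{lem:short}
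For $t\le h$ and every probability measure $\nu$, one can draw exactly from $S_t\nu$ at expected cost $\pol$.
\end{lem}
\begin{proof}
Define a weighted point for time $t$ recursively. With probability $\frac34$ return $(\frac43,X+Z)$, where $X\sim\nu$ and $Z\sim g_t$ are independent. Otherwise draw $u\sim\psi_t$ and two independent weighted points $(w_1,Y_1)$, $(w_2,Y_2)$ for time $u$. Put $v=w_1w_2K(Y_1,Y_2)$ and return the estimator of $H_{t-u}(v\delta_{Y_1})$, with its weight multiplied by $4/\psi_t(u)$.

The mean number of offspring is $\frac12$, so the tree is finite and has two nodes on average. If $|w_1|,|w_2|\le\frac43$, the new weight is at most $8\sqrt{t/\pi}\cdot\frac{16}9\le\frac43$. Hence all weights are bounded by $\frac43$. By construction the measures so estimated solve the mild form of \eqref{eq:general}, so they equal $S_t\nu$. We thus have an oracle of size $\frac43$ for $K[S_u\nu]$, $u\le h$. Apply Lemma~\ref{lem:linear}, starting from a draw of $\nu$.
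\end{proof}

\section{Particle approximation and its defect}\label{sec:pilot}

Fix a probability measure $\nu$, a time $t\in(h,T]$ and $\delta\in(0,1)$. Run Algorithm~\ref{alg:pilot} from $\nu$ with
\begin{equation}\label{eq:param}
N=\lceil16\delta^{-2}\rceil\,,\qquad\tau=(10^{-4}\delta)^4d^{-2}\,.
\end{equation}
Evaluating $K(x,X_j^i)$ at a uniformly chosen index $i$ is an oracle of size $1$ for $b$. By Lemma~\ref{lem:linear}, once the earlier particles are stored, {\it a draw from $\vr_u$ costs $\pol$ on average, whatever $\delta$ is}. This also implements step (1) of the algorithm, whose total expected cost is therefore at most $\pol\delta^{-6}$. Recall that $e_k=S_{t/n}\vr_{t_{k-1}}-\vr_{t_k}$ on the grid of $[0,t]$.

\begin{prop}\label{prop:defect}
Conditionally on the particles, each $e_k$ has an estimator $(w,Z)$ of size $2$ and expected cost at most $\pol\delta^{-2}$. With the expectation taken also over the particles, $\Ex|w|\le\delta$.
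\end{prop}
\begin{proof}
On $[t_{k-1},t_k]$ let $\mu_u=S_{u-t_{k-1}}\vr_{t_{k-1}}$. The difference $\xi=\mu-\vr$ starts from $0$, ends at $e_k$, and solves
\[\partial_u\xi=\Delta\xi-\dv\big(K[\mu]\xi+K[\xi]\vr+J\big)\,,\qquad J_u=\big(K[\vr_u]-b(u,\cdot)\big)\vr_u\,.\]
To estimate $J_u$, draw $X,Y_1,\dots,Y_N$ independently from $\vr_u$ and return $(v,X)$ with
\[v=\tfrac1N\sum_{i}K(X,Y_i)-b(u,X)\,,\qquad|v|\le2\,.\]
Lemma~\ref{lem:short} supplies draws from $\mu_u$. Lemma~\ref{lem:step} then gives an estimator of $e_k$ with $|w|\le|v|$ and the stated cost. It remains to bound $\Ex|v|$.

Let $u\in(j\tau,(j+1)\tau]$ with $u\ge2\sqrt\tau$, and put $s=j\tau-\sqrt\tau\ge0$. Compare both $\vr_u$ and $\vr_{j\tau}$ with the heat flow started from $\vr_s$. Since $|b|\le1$, \eqref{eq:heat} yields the deterministic bound
\[\|\vr_u-\vr_{j\tau}\|\le3\tau^{1/4}+\|g_{u-s}-g_{\sqrt\tau}\|_{L^1}\le4\sqrt d\,\tau^{1/4}.\]
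The measure $\vr_{j\tau}$ is determined by the particles drawn before step $j$. Given those, $b(u,x)$ is an average of $N$ independent vectors with mean $K[\vr_{j\tau}](x)$. Hence
\begin{align*}
\Ex|v|&\le N^{-1/2}+\Ex\int\big|K[\vr_u]-b(u,\cdot)\big|\dd\vr_u\\
&\le N^{-1/2}+\Ex\int\big|K[\vr_{j\tau}]-b(u,\cdot)\big|\dd\vr_{j\tau}+3\,\Ex\|\vr_u-\vr_{j\tau}\|\le2N^{-1/2}+12\sqrt d\,\tau^{1/4}.
\end{align*}
As $t/n>h/2$, the time drawn in Lemma~\ref{lem:step} is below $2\sqrt\tau$ with probability at most $256\sqrt\tau$. By \eqref{eq:param},
\[\Ex|w|\le2N^{-1/2}+12\sqrt d\,\tau^{1/4}+512\sqrt\tau\le\delta\,.\qedhere\]
\end{proof}

The defects add up to the global error through the telescoping sum
\begin{equation}\label{eq:tele}
S_t\nu-\vr_t=\sum_{k=1}^n\Big(S_{t-t_k}(\vr_{t_k}+e_k)-S_{t-t_k}\vr_{t_k}\Big)\,.
\end{equation}

\begin{coro}\label{cor:approx}
For every $\nu$, $t\le T$ and $\beta\in(0,1)$ one can draw, at expected cost at most $\pol\beta^{-6}$, a point whose law is within $\beta$ of $S_t\nu$ in total variation.
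\end{coro}
\begin{proof}
For $t\le h$ use Lemma~\ref{lem:short}. Otherwise run Algorithm~\ref{alg:pilot} with $\delta=\beta/(n_*\Lambda)$ and draw from $\vr_t$. By \eqref{eq:tele} and Proposition~\ref{prop:defect}, $\|S_t\nu-\Ex\vr_t\|\le\Lambda\sum_k\Ex\|e_k\|\le\beta$.
\end{proof}

\section{Removing the defect}\label{sec:correction}

We first turn stability, which is a statement about cancellations, into an almost sure bound on weights.

\begin{prop}\label{prop:response}
Let $t\le T$ and $\mu_u=S_u\nu$. Suppose that draws from $\mu_u$ are available at unit cost for all $u\in[0,t]$. Then for every $y\in\R^d$ the response $\cR_t(\nu,y)$ has an estimator of size $\pol$ and expected cost $\pol$.
\end{prop}
\begin{proof}
Write $\cR_u=\cR_u(\nu,y)$ and set
\[\eta=\frac1{16n_*^2}\,,\qquad\alpha=\frac{\eta}{16n_*\Lambda^3}\,,\qquad A_0=2+\frac{2n_*}\alpha\,.\]
We begin with a discrete Duhamel formula. Let $\xi$ solve \eqref{eq:lin} with $\xi_0=0$. Let $\phi_k$ be the value at $t_k$ of the solution of \eqref{eq:lin} started from $0$ at time $t_{k-1}$. By Lemma~\ref{lem:step}, $\phi_k$ has mass zero and $\|\phi_k\|\le\sup\|J\|$. Linearity and \eqref{eq:Rbound} give
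\begin{equation}\label{eq:duh}
\xi_t=\sum_{k=1}^n\int\cR_{t-t_k}(\mu_{t_k},z)\,\phi_k(\mathrm{d}z)\,,\qquad\|\xi_t\|\le2n_*\Lambda\sup\|J\|\,.
\end{equation}
The same holds at each $u\le t$, with the grid of $[0,u]$.

\smallskip\noindent{\bf Step 1.} We approximate the force $K[\cR_u]$ by a finite difference. Let $\nu'=(1-\alpha)\nu+\alpha\delta_y$ and $\zeta_u=(S_u\nu'-\mu_u)/\alpha$, so that $\|\zeta_u\|\le2\Lambda$. The difference $\zeta-\cR$ solves \eqref{eq:lin} with zero datum and $J=\alpha K[\zeta]\zeta$. By \eqref{eq:duh},
\[\|\zeta_u-\cR_u\|\le8n_*\Lambda^3\alpha=\eta/2\,.\]
Let $\widetilde\mu_u$ be the law of the output of Corollary~\ref{cor:approx} for datum $\nu'$, time $u$ and $\beta=\alpha\eta/2$. The deterministic field $f(u,\cdot):=\alpha^{-1}K[\widetilde\mu_u-\mu_u]$ satisfies
\begin{equation}\label{eq:f}
\sup_{u\le t,\,x}\big|f(u,x)-K[\cR_u](x)\big|\le\eta\,.
\end{equation}
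One draw from each of $\widetilde\mu_u$ and $\mu_u$ gives an oracle for $f$ of size $2/\alpha$ and expected cost $\pol$.

\smallskip\noindent{\bf Step 2.} We replace the feedback term of the linearized equation by $f$. Let
\[\partial_u\bar\xi=\Delta\bar\xi-\dv\big(K[\mu]\bar\xi+f\mu\big)\,,\qquad\bar\xi_0=\delta_y-\nu\,.\]
Let $P_{s,u}$ be the Markov propagator, acting on measures, of the diffusion with drift $K[\mu]$. On the grid $(u_k)$ of $[0,u]$ we have
\[\bar\xi_u=P_{0,u}(\delta_y-\nu)+\sum_kP_{u_k,u}\bar\phi_k\,,\]
where $\bar\phi_k$ is the one-step solution of Lemma~\ref{lem:step} with $F\xi=K[\mu]\xi$ and $J=f\mu$. It has an estimator of size $2/\alpha$. By Lemma~\ref{lem:linear}, $P$ can be simulated exactly, which does not change weights. Hence $\bar\xi_u$ has an estimator of size $A_0$ and expected cost $\pol$.

The difference $\bar\xi-\cR$ solves the same equation with zero datum and with $f-K[\cR]$ in place of $f$. Since $P$ contracts total variation, the same decomposition and \eqref{eq:f} give $\|\bar\xi_u-\cR_u\|\le n_*\eta$. The residual $r:=K[\bar\xi]-f$ thus satisfies
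\[|r|\le(n_*+1)\eta\le\tfrac1{8n_*}\,.\]
It has an oracle of size $A_0+2/\alpha$. By Lemma~\ref{lem:compress}{\it (ii)}, it also has an oracle of size $1/(2n_*)$ and expected cost $\pol$.

\smallskip\noindent{\bf Step 3.} The difference $\cR-\bar\xi$ solves \eqref{eq:lin} with zero datum and $J=r\mu$. By \eqref{eq:duh},
\begin{equation}\label{eq:refine}
\cR_t(\nu,y)=\bar\xi_t+\sum_{k=1}^n\int\cR_{t-t_k}(\mu_{t_k},z)\,\phi_k(\mathrm{d}z)\,.
\end{equation}
By Step 2 and Lemma~\ref{lem:step}, each $\phi_k$ has an estimator of size $1/(2n_*)$ and expected cost $\pol$.

We construct an estimator of size $2A_0$ by induction on $n=\lceil t/h\rceil$. For $t=0$ the measure $\delta_y-\nu$ has one of size $2$. For $t>0$ toss a fair coin. On heads return the estimator of $\bar\xi_t$ with doubled weight. On tails choose $k$ uniformly, draw $(w,Z)$ for $\phi_k$, draw $(w',Y)$ for $\cR_{t-t_k}(\mu_{t_k},Z)$, and return $(2nww',Y)$. The induction hypothesis applies because $\lceil(t-t_k)/h\rceil<n$, and because the required draws from $S_u\mu_{t_k}=\mu_{t_k+u}$ come from the same curve $\mu$.

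The output estimates $\cR_t(\nu,y)$ by \eqref{eq:refine}. It has size $2A_0$ because $2n|w|\le1$. Each level costs $\pol$ on average and calls the next with probability $\frac12$, so the total expected cost is $\pol$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}{\it (i)}]
Fix $\delta\in(0,1)$, to be chosen at the end. By induction on $m\geq1$ we construct an exact sampler of $S_t\nu$ for all $\nu$ and all $t\le\min\{mh,T\}$. Let $\cC_m\geq1$ bound its expected cost uniformly in $\nu$ and $t$. Lemma~\ref{lem:short} settles $m=1$, with $\cC_1\le\pol$. Let $m\ge2$.

\smallskip\noindent{\bf Step 1.} Let $h<t\le\min\{mh,T\}$ and run Algorithm~\ref{alg:correct} from $\nu$ with parameters \eqref{eq:param}. Condition on the particles. The measure
\[\nu_{k,\theta}:=\vr_{t_k}+\theta e_k=(1-\theta)\vr_{t_k}+\theta S_{t/n}\vr_{t_{k-1}}\]
is a probability measure. By Section~\ref{sec:pilot} and Lemma~\ref{lem:short}, a draw from it costs $\pol$ on average, independently of $\delta$. Since $t-t_k\le(m-1)h$, the induction hypothesis provides exact draws from $S_u\nu_{k,\theta}$, $u\le t-t_k$, at expected cost $\pol\,\cC_{m-1}$ each. Thus Proposition~\ref{prop:response} implements step (5), with $|w'|\le2A_0$ and conditional expected cost at most $\pol\,\cC_{m-1}$. The accuracy $\beta$ used inside that proposition is unrelated to $\delta$.

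Write each summand of \eqref{eq:tele} as $\int_0^1D_{t-t_k}(\nu_{k,\theta})e_k\dd\theta$. With \eqref{eq:Rbound} this proves \eqref{eq:fan}. Given the particles, the measure estimated by Algorithm~\ref{alg:correct} is
\[\vr_t+\frac12\cdot\frac1n\sum_{k=1}^n\int_0^1\Ex\Big[\frac{|w|}2\cdot4n\,{\rm sgn}(w)\,\cR_{t-t_k}(\nu_{k,\theta},Z)\Big]\dd\theta=S_t\nu\,.\]
This holds however inaccurate the particles happen to be. The size of the estimator is $A:=8n_*A_0\le\pol$. By Proposition~\ref{prop:defect}, step (5) is reached with probability at most $\delta$. The expected cost of Algorithm~\ref{alg:correct} is therefore at most $\pol\delta^{-6}+\pol\delta\,\cC_{m-1}$.

\smallskip\noindent{\bf Step 2.} Independent runs of Algorithm~\ref{alg:correct} for $u>h$, and of Lemma~\ref{lem:short} for $u\le h$, give an oracle of size $A$ for $K[S_u\nu]$ on $[0,\min\{mh,T\}]$. Apply Lemma~\ref{lem:linear} with this oracle, starting from a draw of $\nu$. The output has law $S_t\nu$. The expected number of oracle calls is at most $C(1+dA^2T)\le\pol$. Hence we may take
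\[\cC_m\le\pol_1\delta^{-6}+\pol_2\,\delta\,\cC_{m-1}\,,\]
where $\pol_1,\pol_2\ge1$ are of the form $\pol$ and depend neither on $\delta$ nor on $m$. Choose $\delta=1/(2\pol_2)$. Then $\cC_m\le\cC_1+2\pol_1(2\pol_2)^6$ for every $m$. Taking $m=n_*$ and undoing the scaling completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}{\it (ii)}]
For any algorithm, let $\mathsf A\nu$ be its output law and $\mathsf n(\nu)$ its expected number of draws when the datum is $\nu$. Run it on $\nu$ and on $\nu'$ with the same internal randomness. Couple the draws by independent pairs, each of which differs with probability $\frac12\|\nu-\nu'\|$. The outputs agree unless a pair requested by the first run differs. Whether the $j$-th draw is requested is independent of the $j$-th pair. A union bound gives
\begin{equation}\label{eq:lower}
\|\mathsf A\nu-\mathsf A\nu'\|\le\mathsf n(\nu)\,\|\nu-\nu'\|\,.
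\end{equation}
For an exact sampler $\mathsf A=S_t$, and the claim follows.
\end{proof}

\section{Convex potentials}\label{sec:convex}

We return to general $M$ and use the synchronous coupling of \cite{Mal,CGM}. A prime on a process or event denotes an independent copy, and $\bX=(X,X')$. At positive times all the processes below have densities, so gradients are almost surely evaluated at points of differentiability.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $p=\frac12\|\nu-\nu'\|$. Choose $X_0\sim\nu$ and $Y_0\sim\nu'$ that coincide on an event $G$ of probability $1-p$. Let $X,Y$ solve \eqref{eq:sde} with the same Brownian motion, and put $D(t)^2=\Ex[1_G|X_t-Y_t|^2]$. Then
\[\tfrac{\mathrm d}{\mathrm dt}D^2=2\,\Ex\big[1_G\,(X-Y)\cdot\big(K(X,X')-K(Y,Y')\big)\big]\,.\]
By symmetry, the part of this expectation over $G'$ equals
\[-\Ex\big[1_G1_{G'}(\bX-\bY)\cdot(\nabla\Psi(\bX)-\nabla\Psi(\bY))\big]\le2|\lambda|D^2.\]
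The part over the complement of $G'$ is at most $4MpD$, by independence. As $D(0)=0$, we get $D(t)\le2Mp\,te^{|\lambda|t}$, which is linear in $p$.

Apply Lemma~\ref{lem:smooth} with $\sigma=0$ and $s=(t-\ell)_+$. Its first term is at most $2p$ if $s=0$, and at most $2p+5MD(s)$ otherwise. Taking the supremum over $t\le T$ and absorbing the second term,
\[\sup_{t\le T}\|S_t\nu-S_t\nu'\|\le4p+20pM^2Te^{|\lambda|T}.\]
This is the bound on $\Lambda(T)$. The cost estimate follows from Theorem~\ref{thm:main}{\it (i)}.
\end{proof}

Now assume ($\Psi$) and subtract a constant so that $\Psi(0)=0$. We need a truncation that keeps convexity and can be evaluated. For $R\ge1$ put $M=4L(1+3R)^q$ and
\begin{equation}\label{eq:trunc}
\Psi_R(z):=\begin{cases}\max\{\Psi(z),\,M(|z|-R)\}\,,&|z|<3R\,,\\ M(|z|-R)\,,&|z|>2R\,.\end{cases}
\end{equation}
Since $0\le\Psi(z)\le M|z|/4$ for $|z|<3R$, the two formulas agree on the overlap. Thus $\Psi_R$ is locally convex, hence convex. It is symmetric, $M$-Lipschitz, minimal at $0$, and equal to $\Psi$ for $|z|\le R$. Moreover,
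\begin{equation}\label{eq:truncgrowth}
|\nabla\Psi_R(z)|\le4L(1+3|z|)^q\qquad\text{for every }R\,.
\end{equation}
Its gradient is computed from a bounded number of values and gradients of $V$ and $W$.

If $X$ and $Y$ solve \eqref{eq:sde} for symmetric potentials $\Psi^1$ and $\Psi^2$, with the same Brownian motion, then the symmetrization used above gives
\begin{equation}\label{eq:sync}
\tfrac{\mathrm d}{\mathrm dt}\Ex|X-Y|^2=-\Ex\big[(\bX-\bY)\cdot(\nabla\Psi^1(\bX)-\nabla\Psi^2(\bY))\big]\,.
\end{equation}
In particular, if $\Psi^1$ is convex and $X_0=Y_0$, then
\begin{equation}\label{eq:compare}
\|X_t-Y_t\|_2\le t\,\sup_{0<s\le t}\|\nabla\Psi^1(\bY_s)-\nabla\Psi^2(\bY_s)\|_2\,.
\end{equation}
By the solution of \eqref{eq:model} under ($\Psi$) we mean the law of the process $Y$ given by Lemma~\ref{lem:exist}.

\begin{proof}[Proof of Theorem~\ref{thm:growth}{\it (i)}]
Put $Q=d+L+R_0+\lambda^{-1}+\log\frac1\ve\ge2$. Constants $c$ depend only on $q$. Condition ($\mu_0$) gives $\|Y_0\|_m\le mR_0$. By Lemma~\ref{lem:exist}, $\sup_t\|\bY_t\|_m\le C_1mQ$ for all $m\ge2$, with an absolute $C_1\geq1$. Fix an integer $m\ge2$ and set
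\[R=eC_1mQ\,,\qquad T=m/\lambda+m\,.\]
Then $M,T\le(mQ)^c$, and $\mathbb P(|\bY_t|>R)\le e^{-m}$ by Markov's inequality. By \eqref{eq:truncgrowth} and the Cauchy--Schwarz inequality,
\[\sigma:=\sup_{t>0}\|\nabla\Psi_R(\bY_t)-\nabla\Psi(\bY_t)\|_2\le Q^ce^{-m/4}.\]
Let $\mu^R$ solve \eqref{eq:general} with $K=-\nabla_x\Psi_R$ and datum $\mu_0$. The curve $\mu$ solves the same equation with an additional flux of norm at most $\sigma$.

\smallskip\noindent{\bf Step 1.} For $t\le T$, \eqref{eq:compare} gives $W_2(\mu_t^R,\mu_t)\le\sigma T$. As $M\ge1$, Lemma~\ref{lem:smooth} then yields
\[\sup_{t\le T}\|\mu_t^R-\mu_t\|\le10M\sigma T+2\sigma\,.\]

\noindent{\bf Step 2.} Let $a\ge0$. Formula \eqref{eq:sync} with $\Psi^1=\Psi^2=\Psi$ gives
\[W_2(\mu_s,\mu_{s+a})\le e^{-\lambda s}W_2(\mu_0,\mu_a)\le CQe^{-\lambda s}.\]
Let $E_j=\sup\{\|\mu_s-\mu_{s+a}\|:s\ge m/\lambda+j\ell\}$, where $\ell=1/(64M^2)\le1$. Lemma~\ref{lem:smooth}, applied to $\mu$ and its time shift, gives $E_{j+1}\le CMQe^{-m}+\sigma+\frac12E_j$. Since $E_0\le2$,
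\[\|\mu_T-\mu_{T+a}\|\le E_m\le CMQe^{-m}+2\sigma+2^{1-m}.\]
As $m$ is arbitrary, $\mu_t$ converges in total variation and in $W_2$. The bounds of this step then also hold for $a=\infty$.

\smallskip\noindent{\bf Step 3.} Set $\widehat\mu_t=\mu^R_{\min\{t,T\}}$. By Steps 1 and 2,
\[\|\widehat\mu_t-\mu_t\|+W_2(\widehat\mu_t,\mu_t)\le(mQ)^ce^{-m/4}\qquad\text{for all }t\in[0,\infty]\,.\]
For $m=\lceil c'Q\rceil$ with $c'=c'(q)$ large, the right-hand side is at most $e^{-Q}\le\ve$. Theorem~\ref{thm:convex}, applied to $\Psi_R$, samples $\widehat\mu_t$ exactly at expected cost $C(d(1+M^2T))^C\le Q^c$.
\end{proof}

The lower bound is a contamination argument like the one used for stochastic gradients in \cite[Section 4]{CCDR}.

\begin{proof}[Proof of Theorem~\ref{thm:growth}{\it (ii)}]
Here $\mathrm{d}Y_t=(-2Y_t+\Ex Y_t)\dd t+\sqrt2\dd B_t$. Hence
\[Y_1=e^{-2}Y_0+(e^{-1}-e^{-2})\,\Ex Y_0+Z\,,\]
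where $Z$ is a fixed centered Gaussian independent of $Y_0$. Compare the data $\delta_0$ and $(1-p)\delta_0+p\delta_a$, where $a>0$ and $pa\le1$. The solutions at time $1$ are at distance at least $2c_0pa-2p$, with an absolute $c_0>0$. If an algorithm is $\ve$-accurate for both data, then \eqref{eq:lower} gives
\begin{equation}\label{eq:contam}
\mathsf n(\delta_0)\ge c_0a-1-\ve/p\,.
\end{equation}
Take $p=\ve$ and $a=\log\frac1\ve$. Both data then satisfy ($\mu_0$) with $R_0=1$.
\end{proof}

\begin{rem}\label{rem:tails}
Suppose only that $\int|x|^m\dd\mu_0\le1$ for some $m\ge2$. For small $\ve$ we may take $a=p^{-1/m}$ and $c_0pa=2\ve$ in \eqref{eq:contam}. The number of draws is then at least of order $\ve^{-1/(m-1)}$.
\end{rem}

\section{Comments on the possible extensions and open problems}\label{sec:open}

\begin{enumerate}[{\it (i)}]
\item Theorem~\ref{thm:main} determines the cost only up to a polynomial. We do not know the optimal power of $\Lambda$, nor whether the number of force evaluations can be made independent of $d$.
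\item The cost in Theorem~\ref{thm:convex} grows with $t$, while the time-uniform sampler of Theorem~\ref{thm:growth} is not exact. It remains to decide whether exactness, uniformity in time and polynomial dependence on $d$ can hold together when $\nabla W$ is bounded.
\item The obstruction in Theorem~\ref{thm:growth}{\it (ii)} comes from the unknown tails of $\mu_0$. It does not rule out exact sampling for $W=\frac13|x|^3$ and data supported in a known ball.
\item Unlike the scheme of \cite{BCEM}, our construction needs the diffusion term. It also does not cover singular forces such as the Keller--Segel kernel.
\end{enumerate}

\appendix
\section{Solutions for growing potentials}

For smooth potentials, results of the following kind are in \cite{CGM,BCEM}.

\begin{lem}\label{lem:exist}
Assume {\rm($\Psi$)} and let $Y_0$ have all moments. Then \eqref{eq:sde} with $K=-\nabla_x\Psi$ has a solution whose moments are locally bounded in time. It is unique in this class, pathwise and in law, and for $m\ge2$
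\begin{equation}\label{eq:moments}
\|Y_t\|_m\le C\Big(\|Y_0\|_m+\sqrt{(d+m)\min\{t,1/\lambda\}}\Big)\,.
\end{equation}
\end{lem}
\begin{proof}
We first prove \eqref{eq:moments} for any solution in this class. The argument also applies to $\Psi_R$, with $\lambda=0$. The drift has finite energy, so $Y_t$ has a density for $t>0$ by Girsanov's theorem. By symmetry and $z\cdot\nabla\Psi(z)\ge\lambda|z|^2$,
\[\tfrac{\mathrm d}{\mathrm dt}\Ex|Y|^2=-\Ex[\bY\cdot\nabla\Psi(\bY)]+2d\le-2\lambda\,\Ex|Y|^2+2d\,.\]
Each $\Psi(\cdot,y)$ is $\lambda$-convex, so It\^o's formula for $Z=Y-Y'$ gives
\[\tfrac{\mathrm d}{\mathrm dt}\Ex|Z|^m\le-m\lambda\,\Ex|Z|^m+2m(d+m-2)\,\Ex|Z|^{m-2}.\]
Hence $\frac{\mathrm d}{\mathrm dt}\|Z\|_m^2\le-2\lambda\|Z\|_m^2+4(d+m)$. Since $\|Y\|_m\le|\Ex Y|+\|Z\|_m$, estimate \eqref{eq:moments} follows.

Let $X^R$ be the strong solutions for the potentials \eqref{eq:trunc}, with datum $Y_0$ and a common Brownian motion. Their moments are bounded on $[0,T]$, uniformly in $R$. By \eqref{eq:truncgrowth} and \eqref{eq:compare}, $X^R$ is Cauchy in $C([0,T];L^2)$ as $R\to\infty$. Call the limit $Y$. By Girsanov's theorem, the entropy of ${\rm Law}(X^R_t)$ relative to $g_t*{\rm Law}(Y_0)$ is bounded uniformly in $R$. So $Y_t$ has a density for $t>0$. The subdifferential of $\Psi$ is single-valued and continuous at almost every point. Thus $\nabla\Psi_R(\bX^R_t)\to\nabla\Psi(\bY_t)$ in probability, and in $L^2$ by the moment bounds. We can pass to the limit in the equation, so $Y$ is a solution.

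Finally, \eqref{eq:compare} shows that every solution in the class is the limit of the corresponding $X^R$. This gives both kinds of uniqueness.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AL} M. Arnese and D. Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988, 2026.
\bibitem{BK} V. Bally and A. Kohatsu-Higa. A probabilistic interpretation of the parametrix method. {\it Ann. Appl. Probab.} 25, 2015.
\bibitem{BCCP} D. Benedetto, E. Caglioti, J. A. Carrillo, and M. Pulvirenti. A non-Maxwellian steady distribution for one-dimensional granular media. {\it J. Stat. Phys.} 91, 1998.
\bibitem{BCEM} M. Benko, I. Chlebicka, J. Endal, and B. Miasojedow. Convergence rates of particle approximation of forward-backward splitting algorithm for granular medium equations. arXiv:2405.18034, 2024.
\bibitem{BR} A. Beskos and G. O. Roberts. Exact simulation of diffusions. {\it Ann. Appl. Probab.} 15, 2005.
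\bibitem{BJL} J. Blanchet, J. Jin, and H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330, 2026.
\bibitem{BZ} J. Blanchet and F. Zhang. Exact simulation for multivariate It\^o diffusions. {\it Adv. Appl. Probab.} 52, 2020.
\bibitem{CGM} P. Cattiaux, A. Guillin, and F. Malrieu. Probabilistic approach for granular media equations in the non-uniformly convex case. {\it Probab. Theory Related Fields} 140, 2008.
\bibitem{CST} J.-F. Chassagneux, \L. Szpruch, and A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. {\it Ann. Appl. Probab.} 32, 2022.
\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
\bibitem{CCRZ} F. Chen, S. Chewi, A. Rakhlin, and M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.
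\bibitem{HNW} E. Hairer, S. P. N\o rsett, and G. Wanner. {\it Solving Ordinary Differential Equations I}. Springer, 2nd edition, 1993.
\bibitem{Hal} J. H. Halton. Sequential Monte Carlo. {\it Proc. Cambridge Philos. Soc.} 58, 1962.
\bibitem{HOTTW} P. Henry-Labord\`ere, N. Oudjane, X. Tan, N. Touzi, and X. Warin. Branching diffusion representation of semilinear PDEs and Monte Carlo approximation. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} 55, 2019.
\bibitem{Hub} M. Huber. Nearly optimal Bernoulli factories for linear functions. {\it Combin. Probab. Comput.} 25, 2016.
\bibitem{HKN} M. Hutzenthaler, T. Kruse, and T. A. Nguyen. Multilevel Picard approximations for McKean--Vlasov stochastic differential equations. {\it J. Math. Anal. Appl.} 507, 2022.
\bibitem{JT} P. E. Jacob and A. H. Thiery. On nonnegative unbiased estimators. {\it Ann. Statist.} 43, 2015.
\bibitem{KO} M. S. Keane and G. L. O'Brien. A Bernoulli factory. {\it ACM Trans. Model. Comput. Simul.} 4, 1994.
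\bibitem{KZCEL} Y. Kook, M. S. Zhang, S. Chewi, M. A. Erdogdu, and M. B. Li. Sampling from the mean-field stationary distribution. arXiv:2402.07355, 2024.
\bibitem{Lac} D. Lacker. On a strong form of propagation of chaos for McKean--Vlasov equations. {\it Electron. Commun. Probab.} 23, 2018.
\bibitem{LL} D. Lacker and L. Le Flem. Sharp uniform-in-time propagation of chaos. {\it Probab. Theory Related Fields} 187, 2023.
\bibitem{LJS} Y. Le Jan and A.-S. Sznitman. Stochastic cascades and 3-dimensional Navier--Stokes equations. {\it Probab. Theory Related Fields} 109, 1997.
\bibitem{Mal} F. Malrieu. Logarithmic Sobolev inequalities for some nonlinear PDE's. {\it Stochastic Process. Appl.} 95, 2001.
\bibitem{RG} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. {\it Oper. Res.} 63, 2015.
\bibitem{Ver} A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. {\it Math. USSR Sb.} 39, 1981.
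\bibitem{Wild} E. Wild. On Boltzmann's equation in the kinetic theory of gases. {\it Proc. Cambridge Philos. Soc.} 47, 1951.
\end{thebibliography}

\end{document}
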